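# W-mappings and the memory needed to merge nonexpansive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract**

A W-mapping merges $m$ nonexpansive mappings into one while storing its input and a single further vector. We ask whether another formula with the same memory can guarantee more progress toward a common fixed point, relative to the largest of the $m$ residuals. We consider all formulas that evaluate each mapping once and take affine combinations with fixed real coefficients. Up to factors polynomial in $s$, the least possible loss is $m^{1/(2s)}$ with $s$ stored vectors, and $m^{1/(2s+1)}$ if the input is also kept. These orders are attained by nested W-mappings of relaxed mappings and by their products. In particular, a single W-mapping of relaxed mappings attains $m^{1/3}$, which is optimal for its memory.

**Keywords:** W-mapping; common fixed point; nonexpansive mapping; projection; rate of convergence; memory

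## 1 Introduction and preliminaries

Methods for a common solution of many problems usually begin by merging the corresponding nonexpansive mappings into one. Products, convex combinations and the W-mapping of Shimoji and Takahashi [1] all serve this purpose, and the hybrid method of Sun [2] uses a product and a W-mapping side by side. Convergence theorems say little about which device is better. We ask what the nested form of the W-mapping gains, and whether any formula of the same cost gains more.

The standard estimates for products, convex combinations and string averages of $m$ mappings lose a factor proportional to $m$ [3, 4]. Residual estimates and rates for W-mappings with prescribed weights appear in [5]. W-mappings of relaxed mappings are the S-mappings of [6]. Under-relaxation is a known remedy for long products; see [7], where linear systems are treated in terms of a different, spectral, condition number. We therefore claim no novelty for the bound $m^{1/2}$ for relaxed products. To our knowledge, the smaller exponents and the matching lower bounds below are new.

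The idea of counting evaluations and stored vectors comes from splitting theory [8, 9], and the description of memory by ranks comes from systems theory [10]. Our lower bound implicitly concerns factorizations of the triangular matrix of ones. Their norms are studied in [11], and factorizations with small memory are constructed in [12].

The rest of this section contains definitions and lemmas. Section 2 determines the optimal exponent for each amount of memory and treats infinite families. Section 3 derives rates of convergence.

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $F(S)$ is the fixed point set of $S$. The letter $p$ denotes a common fixed point of the mappings under discussion, and
$$D(V,x)=\|x-p\|^2-\|Vx-p\|^2 .$$
We call $(1-\lambda)I+\lambda S$, with $0<\lambda\le1$, a *relaxation* of $S$. The *W-mapping* of $V_1,\dots,V_n:C\to C$ with weights $\gamma_1,\dots,\gamma_n\in(0,1]$ is $W_n=U_{n,1}$, where
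$$U_{n,n+1}=I,\qquad U_{n,k}=\gamma_kV_kU_{n,k+1}+(1-\gamma_k)I .$$

A *sweep* of length $m$ is given by real numbers $a_{kj}$, $0\le j<k\le m+1$, with $\sum_ja_{kj}=1$ for each $k$. From $S_1,\dots,S_m:H\to H$ it builds the mapping $T$ defined by
$$z_0=x,\qquad y_k=\sum_{j<k}a_{kj}z_j,\qquad z_k=S_ky_k\quad(k\le m),\qquad Tx=y_{m+1}.$$
Its *loss* is the least $R>0$ such that
$$\max_{k\le m}\|x-S_kx\|^2\le R\,D(T,x) \tag{1.1}$$
for all $H$, all nonexpansive $S_1,\dots,S_m$, all $p\in\bigcap_kF(S_k)$ and all $x$. If there is no such $R$, the loss is infinite. The loss does not depend on how the mappings are numbered.

A sweep has *order* $2s$ if it can be carried out as follows. One stores $s$ vectors, initially equal to $x$. At step $k$ one forms $y_k$ as a linear combination of them, evaluates $z_k$, and replaces them by $s$ linear combinations of themselves and $z_k$. The output is a linear combination of the last stored vectors. All coefficients are fixed in advance, but they may be negative and may depend on $k$ and $m$. The sweep has *order* $2s+1$ if $x$ may also enter each of these combinations.

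For $i>k$, the vector $y_i$ then involves $z_0,\dots,z_k$ only through the vectors stored after step $k$ and, for odd order, through $x$. Hence
$$\operatorname{rank}\,(a_{ij})_{i>k,\ j_0\le j\le k}\le s,\qquad 0\le k\le m, \tag{1.2}$$
where $j_0=0$ for order $2s$ and $j_0=1$ for order $2s+1$. Products have order 2. Convex combinations and W-mappings have order 3. Relaxing the mappings does not change these orders.

The proofs rest on four lemmas.

**Lemma 1.1** [13, 14] *Let $T:C\to C$ be nonexpansive with $F(T)\neq\emptyset$. Let $x_0=u\in C$ and $x_{n+1}=\frac1{n+2}u+\frac{n+1}{n+2}Tx_n$. Then $x_n\to P_{F(T)}u$ strongly, and*
$$\|x_n-Tx_n\|\le \frac{2\operatorname{dist}(u,F(T))}{n+1}.$$

**Lemma 1.2** *Let $V_1,\dots,V_n$ be nonexpansive and fix $p$. For $x\in C$ put $u_k=U_{n,k}x$, $\pi_k=\gamma_1\cdots\gamma_k$ and*
$$h_k=\|u_k-x\|,\qquad t_k=\|V_ku_{k+1}-x\|,\qquad b_k=\|V_ku_{k+1}-u_{k+1}\|.$$
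*Then*
$$D(W_n,x)=\sum_{k=1}^n\pi_k\big(D(V_k,u_{k+1})+(1-\gamma_k)t_k^2\big), \tag{1.3}$$
$$h_k\le t_k,\qquad h_k^2-h_{k+1}^2\le 2t_kb_k. \tag{1.4}$$

*Proof* Put $g_k=\|x-p\|^2-\|u_k-p\|^2$. The identity for the squared norm of a convex combination gives
$$g_k=\gamma_k\big(g_{k+1}+D(V_k,u_{k+1})+(1-\gamma_k)t_k^2\big).$$
Since $g_{n+1}=0$, this proves (1.3). Next, $h_k=\gamma_kt_k\le t_k$. If $h_{k+1}\ge t_k$, the second inequality in (1.4) is trivial. Otherwise it follows from $0<t_k-h_{k+1}\le b_k$ and $t_k+h_{k+1}\le2t_k$. □

For nonexpansive mappings $S_i$ and a finite set $G$ of indices, put $r_G(y)=\max_{i\in G}\|y-S_iy\|$. This function is 2-Lipschitz. A nonexpansive $V$ with $Vp=p$ has *type* $(\tau,R)$ for $G$ if
$$D(V,y)\ge\tau\|y-Vy\|^2+R^{-1}r_G(y)^2,\qquad y\in C.$$

**Lemma 1.3** *Let $0<\lambda\le\frac12$ and $0<\sigma<1$. Suppose that $V_k$ has type $(\tau,R)$ for $G_k$, $1\le k\le n$, where $\tau>0$. Put $G=\bigcup_kG_k$.*

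1. *The relaxation $(1-\lambda)I+\lambda S_i$ has type $(1/(4\lambda),\,4/\lambda)$ for $\{i\}$.*
2. *The W-mapping of $V_1,\dots,V_n$ with $\gamma_1=1-\sigma$ and $\gamma_2=\dots=\gamma_n=1-\sigma/n$ has type $(\sigma,R')$ for $G$, where*
$$R'=(1-\sigma)^{-2}\Big(R+4\sqrt{n/(\sigma\tau)}\Big).$$
3. *The product $V_1\cdots V_n$ has type $(0,\,R+4n/\tau)$ for $G$.*

*Proof* (1) Let $V$ be the relaxation. By (1.3) with $n=1$,
$$D(V,y)\ge\lambda(1-\lambda)\|y-S_iy\|^2\ge\frac1{4\lambda}\|y-Vy\|^2+\frac\lambda4\|y-S_iy\|^2. \tag{1.5}$$

(2) Fix $k$ and put $K=\sqrt{n/(\sigma\tau)}$. Since $h_{n+1}=0$, summing (1.4) gives
$$h_{k+1}^2\le2\sum_{i\ge2}t_ib_i\le K\sum_{i\ge2}\Big(\tau b_i^2+\frac\sigma nt_i^2\Big).$$
Every $\pi_i$ is at least $(1-\sigma)^2$, and $\pi_1(1-\gamma_1)t_1^2\ge\sigma\|x-W_nx\|^2$. Thus (1.3) yields
$$D(W_n,x)\ge\sigma\|x-W_nx\|^2+(1-\sigma)^2\big(R^{-1}r_{G_k}(u_{k+1})^2+K^{-1}h_{k+1}^2\big).$$
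We also have $r_{G_k}(x)\le r_{G_k}(u_{k+1})+2h_{k+1}$. By the Cauchy–Schwarz inequality, the last bracket is at least $r_{G_k}(x)^2/(R+4K)$. Now maximize over $k$.

(3) The product is the W-mapping with all weights equal to 1. Here $h_{k+1}^2\le n\sum_ib_i^2$, and the same argument applies with $K=n/\tau$. □

The last lemma is the core of the lower bound. An *interval* means a set of consecutive integers, and $\bar v_J$ denotes the mean of the vectors $v_k$, $k\in J$.

**Lemma 1.4** *Let $N,q\ge2$ and $s\ge0$ be integers, and let $\mathcal I$ be an interval with at least $N^{s+1}q^{2s}$ points. Let $(H_k)_{k\in\mathcal I}$ be decreasing subspaces of a Euclidean space, with orthogonal projections $\Pi_k$. Suppose that subspaces $E_k\subset H_k$ satisfy*
$$\dim E_k\le s,\qquad \Pi_lE_k\subset E_l\quad(k\le l),$$
*and let $v_k\in E_k$ with $\|v_k\|\le1$. Then there are disjoint intervals $J_1,\dots,J_N\subset\mathcal I$ and a subspace $\Xi$ of dimension at most $s$ such that*
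$$\operatorname{dist}(\bar v_{J_i},\Xi)\le\frac{s+2}{\sqrt q},\qquad 1\le i\le N.$$

*Proof* We use induction on $s$. For $s=0$ all $v_k$ vanish, and singletons will do. Let $s\ge1$ and put $n=N^sq^{2s-2}$.

*Case 1: there are $a$ and $b=a+n$ in $\mathcal I$ and a unit vector $\eta\in E_a$ with $\|\Pi_b\eta\|^2\ge1-1/q$.*

Put $\xi=\Pi_b\eta/\|\Pi_b\eta\|$. For $a\le k\le b$, let $\xi_k$ be the orthogonal projection of $\xi$ onto $E_k$. The vector $\Pi_k\eta\in E_k$ has norm at most 1, and $\langle\Pi_k\eta,\xi\rangle=\|\Pi_b\eta\|$. Hence $\|\xi_k\|^2\ge1-1/q$. It follows that $E_k'=E_k\cap\xi^\perp$, the orthogonal complement of $\xi_k$ in $E_k$, has dimension at most $s-1$.

For $k\le l\le b$ we have $\Pi_l\xi=\xi$, and so $\Pi_lE_k'\subset E_l'$. Decompose orthogonally
$$v_k=v_k'+c_k\frac{\xi_k}{\|\xi_k\|},\qquad v_k'\in E_k',\quad\|v_k'\|\le1,\quad|c_k|\le1.$$
The distance from $\xi_k/\|\xi_k\|$ to the line $\mathbb R\xi$ is $(1-\|\xi_k\|^2)^{1/2}\le q^{-1/2}$. Apply the induction hypothesis to $E'_k$ and $v_k'$ on $[a,b]$, and add $\mathbb R\xi$ to the subspace it provides. This proves the assertion.

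*Case 2: $\|\Pi_{a+n}\eta\|^2\le(1-1/q)\|\eta\|^2$ whenever $a,a+n\in\mathcal I$ and $\eta\in E_a$.*

Iterating this inequality gives, for $k\le l$,
$$|\langle v_k,v_l\rangle|=|\langle\Pi_lv_k,v_l\rangle|\le(1-1/q)^{\lfloor(l-k)/n\rfloor/2}.$$
The sum of these bounds over $l\ge k$ is at most $n/(1-\sqrt{1-1/q})\le2qn$. Every interval $J\subset\mathcal I$ with $nq^2$ points therefore satisfies $\|\bar v_J\|^2\le4/q$. There are $N$ disjoint such intervals, and we take $\Xi=\{0\}$. □

## 2 Main results

**Theorem 2.1** *Let $m\ge1$ and $d\ge2$ be integers.*

(a) *There is a sweep of length $m$ and order $d$ whose loss is at most $22\,d^2m^{1/d}$. It is built from relaxations of the $S_k$ by W-mappings and, for even $d$, one final product. For nonexpansive $S_k:C\to C$ with a common fixed point, it gives a nonexpansive $T:C\to C$ with $F(T)=\bigcap_kF(S_k)$, and the same estimate (1.1) holds on $C$.*

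(b) *Every sweep of length $m$ and order $d$ has loss at least $(d+8)^{-5}m^{1/d}$. This remains true if (1.1) is required only for orthogonal projections onto lines through the origin of $\mathbb R^2$.*

*Proof* **First, we construct the sweep in (a).** Put $q=\lceil m^{1/d}\rceil$. Add identity mappings until the family has $q^d$ members. Evaluating them is a linear operation, so it can be absorbed into the neighboring steps. Relax every mapping with $\lambda=1/(2q)$. By Lemma 1.3(1), each relaxation has type $(q/2,8q)$.

Put $\sigma=1/d$ and $t=\lfloor(d-1)/2\rfloor$. Perform $t$ rounds, each of which splits the current mappings into groups and replaces every group by the W-mapping of Lemma 1.3(2). Use groups of size $q^3$ in the first round and of size $q^2$ afterwards. If $d$ is odd, one mapping $T$ remains. If $d$ is even, let $T$ be the product of the remaining mappings. There are $q$ of them when $d\ge4$, and $q^2$ when $d=2$.

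Each round changes the second parameter of the type from $R$ to at most $(1-1/d)^{-2}(R+4qd)$. The final product adds $4qd$. There are $\lfloor d/2\rfloor$ operations in all, and $(1-1/d)^{-2t}\le e$. So the loss is at most
$$e(8+2d^2)q\le4ed^2q\le22\,d^2m^{1/d}.$$

To evaluate $T$, one stores the current point and the inputs of the $t$ W-mappings in progress. For odd $d$ the outermost input is $x$, so the order is $2t+1=d$. For even $d$ the order is $2(t+1)=d$. Only compositions and convex combinations occur, so $T$ is a nonexpansive self-mapping of $C$ that fixes every common fixed point. By (1.1), it has no other fixed points.

**Next, we associate a quadratic form with an arbitrary sweep.** Define
$$w_{m+1}=1,\qquad w_j=\sum_{k>j}w_ka_{kj}\quad(j=m,\dots,0),\qquad f_{kj}=w_ka_{kj}.$$
For $1\le k\le m$ we have $\sum_{j<k}f_{kj}=w_k=\sum_{i>k}f_{ik}$. Downward induction on $k$ gives
$$\sum_{i>k\ge j}f_{ij}=1,\qquad0\le k\le m. \tag{2.1}$$
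In particular $w_0=1$. For $\theta=(\theta_0,\dots,\theta_{m+1})\in\mathbb R^{m+2}$ put
$$L(\theta)=\sum_{j<k}f_{kj}(\theta_j-\theta_k)^2,\qquad\hat\theta=\sum_{j\le m}a_{m+1,j}\theta_j,\qquad L_0(\theta)=L(\theta)-(\theta_{m+1}-\hat\theta)^2.$$
Expanding the terms with $k=m+1$ shows that $L_0(\theta)$ does not depend on $\theta_{m+1}$. It is the value of $L$ at $\theta_{m+1}=\hat\theta$.

Let $S_k$ be the orthogonal projection of $\mathbb R^2$ onto $\mathbb R(1,\varepsilon\theta_k)$. Take $p=0$ and write $z_{m+1}=Tx$. For $1\le k\le m+1$ we have $\langle y_k-z_k,z_k\rangle=0$, which is equivalent to
$$\sum_{j<k}a_{kj}\big(\|z_j\|^2-\|z_k\|^2\big)=\sum_{j<k}a_{kj}\|z_j-z_k\|^2.$$
Multiplying by $w_k$ and summing, we obtain
$$\|x\|^2-\|Tx\|^2=\sum_{j<k}f_{kj}\|z_j-z_k\|^2.$$
If $x=(1,\varepsilon\theta_0)+O(\varepsilon^2)$ as $\varepsilon\to0$, induction gives $z_k=(1,\varepsilon\theta_k)+O(\varepsilon^2)$ for $k\le m$. Consequently,
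$$Tx=(1,\varepsilon\hat\theta)+O(\varepsilon^2),\qquad\|x\|^2-\|Tx\|^2=\varepsilon^2L_0(\theta)+O(\varepsilon^3). \tag{2.2}$$
Moreover, $\|x-S_kx\|^2=\varepsilon^2(\theta_k-\theta_0)^2+O(\varepsilon^3)$. If (1.1) holds for these examples with a finite $R$, it follows that
$$\max_{k\le m}(\theta_k-\theta_0)^2\le R\,L_0(\theta)\le R\,L(\theta),\qquad\theta\in\mathbb R^{m+2}. \tag{2.3}$$

Thus $L\ge0$, with equality only for constant $\theta$. We use $L$ as the squared Euclidean norm on the quotient of $\mathbb R^{m+2}$ by the constants. Let $e_0,\dots,e_{m+1}$ be the classes of the coordinate vectors, and put $X_k=\sum_{i>k}e_i$. By the definition of $L$ and (2.1),
$$\sum_ie_i=0,\qquad\langle e_i,e_j\rangle=-f_{ij}\quad(i>j),\qquad\|X_k\|=1\quad(0\le k\le m).$$
Taking $\theta=X_0$ in (2.3) gives $R\ge1$. This proves (b) when $m<(d+8)^d$.

**Now we use the bound on memory.** Assume that $m\ge(d+8)^d$, and put
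$$s=\lfloor d/2\rfloor,\qquad N=s+4,\qquad q=\lfloor m^{1/d}/N\rfloor.$$
Since $2N\le d+8$, we have $q\ge2$, $q\ge m^{1/d}/(2N)$ and $N^{s+1}q^d\le m$.

Let $\Pi_k$ be the orthogonal projection onto $H_k=\operatorname{span}\{e_i:i>k\}$. With $j_0$ as in (1.2), set
$$E_k=\Pi_k\operatorname{span}\{e_j:j_0\le j\le k\}.$$
Then $\Pi_lE_k\subset E_l$ for $k\le l$. The dimension of $E_k$ equals the rank of the matrix
$$(\langle e_i,e_j\rangle)_{i>k,\ j_0\le j\le k}=(-w_ia_{ij})_{i>k,\ j_0\le j\le k},$$
which is at most $s$ by (1.2). Note also that $X_k=-\Pi_k(e_0+\dots+e_k)$.

If $d$ is even, then $X_k\in E_k$. We apply Lemma 1.4 to $v_k=X_k$ on $\{0,\dots,m-1\}$.

If $d$ is odd, then $v_k=\frac12(X_k+\Pi_ke_0)$ belongs to $E_k$. Its norm is at most 1, because $e_0=-X_0$. The set $\{0,\dots,m-1\}$ contains $q$ disjoint intervals with $N^{s+1}q^{2s}$ points each. The numbers $\|\Pi_ke_0\|^2\in[0,1]$ are nonincreasing. Hence one of these intervals, say $[a,b]$, satisfies
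$$\|\Pi_ke_0-\Pi_be_0\|^2=\|\Pi_ke_0\|^2-\|\Pi_be_0\|^2\le1/q,\qquad a\le k\le b.$$
We apply Lemma 1.4 on $[a,b]$ and add $\mathbb R\Pi_be_0$ to the resulting subspace.

In both cases we obtain disjoint intervals $J_1,\dots,J_N\subset\{0,\dots,m-1\}$ and a subspace $\Xi$ with $\dim\Xi\le s+1$ such that
$$\operatorname{dist}(\bar X_{J_i},\Xi)\le\frac{2s+5}{\sqrt q}\le\frac{2N}{\sqrt q},\qquad 1\le i\le N.$$

**Finally, we produce the test vector.** Consider $\theta=\sum_i\alpha_i\bar X_{J_i}$, represented with $\theta_0=0$. We require $\theta\perp\Xi$, $\theta_1=0$ and $\hat\theta=0$. These are at most $s+3$ homogeneous linear conditions on $s+4$ unknowns, so there is a solution with $\max_i|\alpha_i|=1$.

Since $\theta\perp\Xi$, we have $\|\theta\|\le2N^2/\sqrt q$. Since the intervals are disjoint,
$$\theta_{1+\max J_i}-\theta_{\min J_i}=\alpha_i .$$
Using $4N^4/q\le8N^5m^{-1/d}$ and $2N\le d+8$, we conclude that
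$$\theta_0=\theta_1=\hat\theta=0,\qquad\max_{1\le j,k\le m}|\theta_j-\theta_k|\ge1,\qquad L(\theta)\le\tfrac14(d+8)^5m^{-1/d}. \tag{2.4}$$
Some $k\le m$ has $|\theta_k|\ge\frac12$. So (2.3) gives $R\ge(d+8)^{-5}m^{1/d}$, which is (b). □

**Corollary 2.2** *The W-mapping of the relaxations of $S_1,\dots,S_m$ with*
$$\lambda=\tfrac12m^{-1/3},\qquad\gamma_1=\tfrac12,\qquad\gamma_2=\dots=\gamma_m=1-\tfrac1{2m}$$
*has loss at most $64m^{1/3}$. No sweep of order 3 improves on this by more than an absolute constant factor.*

*Proof* Use Lemma 1.3(1), (2) with $\sigma=\frac12$, and Theorem 2.1(b) with $d=3$. □

**Remark 2.3** (i) Inequality (2.3) shows how the usual choices compare. For the unrelaxed product, $\theta_k=\min\{k,m\}$ gives $R\ge m$. For any sweep, $L(e_k)=2w_k$ when $1\le k\le m$. Hence $R\ge m/2$ for every convex combination of the $S_k$. For a W-mapping with weights at most $l<1$, as assumed in [1, 2], the same identity gives $R\ge l^{-m}/2$. The gain in Corollary 2.2 thus lies outside the usual range of weights.

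(ii) Theorem 2.1 determines the order of the optimal loss for each fixed $d$, but not the best dependence of the constant on $d$. It does show that a loss bounded by a power of $\log m$ is attainable precisely when the number of stored vectors is at least of order $\log m/\log\log m$.

(iii) The coefficients must be fixed for (b) to hold. Returning $\frac12(x+S_kx)$ for an index with the largest residual has loss at most 4, but this mapping need not even be continuous.

We turn to infinite families, the setting of [1, 2].

**Theorem 2.4** *Let $S_1,S_2,\ldots:C\to C$ be nonexpansive with a common fixed point $p$, and let $0<\varepsilon<1$. Let $W_n$ be the W-mapping of $V_i=(1-\lambda_i)I+\lambda_iS_i$, $i\le n$, where*
$$\lambda_i=\tfrac12i^{-1/3},\qquad\gamma_i=\Big(\frac i{i+1}\Big)^{\varepsilon}.$$
*Then $W_n$ converges uniformly on bounded sets to a nonexpansive mapping $W$ with $F(W)=\bigcap_iF(S_i)$, and*
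$$\|x-S_kx\|^2\le192\,\varepsilon^{-1}k^{1/3+\varepsilon}D(W,x),\qquad x\in C,\ k\ge1. \tag{2.5}$$
*No choice of $\lambda_i,\gamma_i\in(0,1]$ yields such an inequality for all families with a coefficient that is $o(k^{1/3})$.*

*Proof* Here $\pi_n=(n+1)^{-\varepsilon}$. For $n'>n$, nonexpansiveness gives
$$\|W_{n'}x-W_nx\|\le\pi_n\|U_{n',n+1}x-x\|\le2\pi_n\|x-p\|.$$
This proves the convergence.

Fix $k$ and $n\ge2k$, and put $\Delta=(3k)^\varepsilon D(W_n,x)$. For $i\le2k$ we have $\pi_i\ge(3k)^{-\varepsilon}$ and $1-\gamma_i\ge\varepsilon/(i+1)\ge\varepsilon/(3k)$. From (1.3) and the first inequality in (1.5), we obtain
$$\|u_{k+1}-S_ku_{k+1}\|^2\le4k^{1/3}\Delta,\qquad\sum_{k<i\le2k}b_i^2\le k^{-1/3}\Delta,\qquad\sum_{k<i\le2k}t_i^2\le\frac{3k\Delta}\varepsilon.$$
Some $j\in(k,2k]$ therefore satisfies $h_j^2\le t_j^2\le3\Delta/\varepsilon$. By (1.4) and the Cauchy–Schwarz inequality,
$$h_{k+1}^2\le h_j^2+2\sum_{k<i<j}t_ib_i\le7\varepsilon^{-1}k^{1/3}\Delta.$$
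It follows that
$$\|x-S_kx\|^2\le2\|u_{k+1}-S_ku_{k+1}\|^2+8h_{k+1}^2\le64\,\varepsilon^{-1}k^{1/3}\Delta.$$
Letting $n\to\infty$ proves (2.5), which in turn identifies $F(W)$.

For the last assertion, take $S_i=I$ for $i>m$. Then $W=W_m$ is a sweep of order 3. Coefficients $o(k^{1/3})$ would give it loss $o(m^{1/3})$, contrary to Theorem 2.1(b). □

## 3 Applications

We first return to the problem of [2]. For $i=1,2,3$, let $A_i:C\to H$ be $\delta_i$-inverse-strongly monotone and let $0<r_i\le2\delta_i$. Let $M_1,M_2$ be maximal monotone operators with domains in $C$. Let $\Phi:C\times C\to\mathbb R$ be a monotone bifunction that vanishes on the diagonal, is upper hemicontinuous in its first variable, and is convex and lower semicontinuous in its second. Denote its resolvent by $Q_r$, and put
$$S_i=(I+r_iM_i)^{-1}(I-r_iA_i)\quad(i=1,2),\qquad S_3=Q_{r_3}(I-r_3A_3).$$
These are nonexpansive self-mappings of $C$. Their fixed point sets are $(A_1+M_1)^{-1}(0)$, $(A_2+M_2)^{-1}(0)$ and
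$$EP(\Phi,A_3)=\{x\in C:\Phi(x,y)+\langle A_3x,y-x\rangle\ge0\text{ for all }y\in C\};$$
see [2].

**Theorem 3.1** *Let $S_1,S_2,S_3$ be as above, and let $S_4,S_5,\ldots:C\to C$ be nonexpansive. Assume that $\Omega=\bigcap_{i\ge1}F(S_i)\ne\emptyset$. With $W$ as in Theorem 2.4, let*
$$x_0=u\in C,\qquad x_{n+1}=\frac1{n+2}u+\frac{n+1}{n+2}Wx_n.$$
*Then $x_n\to P_\Omega u$ strongly, and for all $k\ge1$ and $n\ge0$,*
$$\|x_n-S_kx_n\|^2\le\frac{768\,k^{1/3+\varepsilon}}{\varepsilon\,(n+1)}\operatorname{dist}(u,\Omega)^2.$$
*If there are only $m$ mappings and $W$ is replaced by the sweep of Theorem 2.1(a), the same holds with the coefficient $88\,d^2m^{1/d}/(n+1)$.*

*Proof* Take $p=P_\Omega u$. By induction, $\|x_n-p\|\le\|u-p\|$. Lemma 1.1 gives the convergence, together with
$$D(W,x_n)\le2\|x_n-p\|\,\|x_n-Wx_n\|\le\frac{4\|u-p\|^2}{n+1}.$$
Now apply (2.5), or (1.1) in the finite case. □

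Next, we show that the exponent $1/d$ also governs the asymptotic linear rate, and not just a single sweep. We say that $S_1,\dots,S_m$, with $\Omega=\bigcap_kF(S_k)\neq\emptyset$, satisfy an *error bound with constant $\kappa$* if
$$\operatorname{dist}(x,\Omega)\le\kappa\max_k\|x-S_kx\|\qquad\text{for all }x.$$

**Theorem 3.2** (a) *If nonexpansive $S_1,\dots,S_m$ satisfy an error bound with constant $\kappa\ge1$, the sweep of Theorem 2.1(a) satisfies*
$$\operatorname{dist}(T^nx,\Omega)^2\le\Big(1-\frac1{22\,d^2m^{1/d}\kappa^2}\Big)^n\operatorname{dist}(x,\Omega)^2.$$

(b) *Fix any sweep of order $d\ge2$, length $m\ge(d+8)^d$ and finite loss. For every sufficiently large $\kappa$ there are $m$ lines in $\mathbb R^2$ with intersection $\{0\}$, whose projections satisfy an error bound with constant $\kappa$, and a point $x\ne0$ such that*
$$\|T^nx\|^2\ge\Big(1-\frac{3(d+8)^5}{m^{1/d}\kappa^2}\Big)^n\|x\|^2,\qquad n\ge0.$$

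*Proof* For (a), apply (1.1) with $p=P_\Omega x$ and iterate.

For (b), take $\theta$ from (2.4), put $\varepsilon=3/\kappa$, and use the lines $\mathbb R(1,\varepsilon\theta_k)$. Two of them form an angle $\omega\ge(1+o(1))\varepsilon$. Every unit vector is at distance at least $\sin(\omega/2)$ from one of these two lines. So the error bound holds for large $\kappa$.

The sweep is now a $2\times2$ matrix $T_\varepsilon$ depending smoothly on $\varepsilon$. At $\varepsilon=0$ it equals $\operatorname{diag}(1,\beta)$, where $\beta=a_{m+1,0}$. We have $L_0(e_0)=1-\beta^2$, which is positive by (2.3). Hence $|\beta|<1$. For small $\varepsilon$, the matrix $T_\varepsilon$ therefore has a real eigenvalue $\mu\to1$ with an eigenvector $x=(1,\phi)$.

Since $\theta_0=\hat\theta=0$, the first part of (2.2) shows that $(T_\varepsilon)_{21}=O(\varepsilon^2)$. Thus
$$\phi=\frac{(T_\varepsilon)_{21}}{\mu-(T_\varepsilon)_{22}}=O(\varepsilon^2).$$
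The second part of (2.2) now applies to $x$. Together with (2.4), it gives
$$1-\mu^2=\varepsilon^2L_0(\theta)+O(\varepsilon^3)\le\Big(\frac94+o(1)\Big)\frac{(d+8)^5}{m^{1/d}\kappa^2}.$$
Since $T_\varepsilon^nx=\mu^nx$, the assertion follows. □

## References

1. Shimoji, K, Takahashi, W: Strong convergence to common fixed points of infinite nonexpansive mappings and applications. Taiwan. J. Math. **5**, 387-404 (2001)
2. Sun, L: Hybrid methods for common solutions in Hilbert spaces with applications. J. Inequal. Appl. (2014)
3. Bauschke, HH, Noll, D, Phan, HM: Linear and strong convergence of algorithms involving averaged nonexpansive operators. J. Math. Anal. Appl. **421**, 1-20 (2015)
4. Bargetz, C, Reich, S, Zalas, R: Convergence properties of dynamic string-averaging projection methods in the presence of perturbations. Numer. Algorithms **77**, 185-209 (2018)
5. Strong viscosity convergence and weight-dependent rates for countable W-mapping systems. Preprint, arXiv:2612.42517
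6. Kangtunyakarn, A, Suantai, S: Hybrid iterative scheme for generalized equilibrium problems and fixed point problems of finite family of nonexpansive mappings. Nonlinear Anal. Hybrid Syst. **3**, 296-309 (2009)
7. Oswald, P, Zhou, W: Convergence analysis for Kaczmarz-type methods in a Hilbert space framework. Linear Algebra Appl. **478**, 131-161 (2015)
8. Ryu, EK: Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting. Math. Program. **182**, 233-273 (2020)
9. Malitsky, Y, Tam, MK: Resolvent splitting for sums of monotone operators with minimal lifting. Math. Program. **201**, 231-262 (2023)
10. Dewilde, P, van der Veen, A-J: Time-Varying Systems and Computations. Kluwer, Boston (1998)
11. Henzinger, M, Kalinin, NP, Upadhyay, J: Normalized square root: sharper matrix factorization bounds for differentially private continual counting. Preprint, arXiv:2509.14334
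12. Dvijotham, K, McMahan, HB, Pillutla, K, Steinke, T, Thakurta, A: Efficient and near-optimal noise generation for streaming differential privacy. In: Proceedings of the 65th IEEE Symposium on Foundations of Computer Science (2024)
13. Wittmann, R: Approximation of fixed points of nonexpansive mappings. Arch. Math. **58**, 486-491 (1992)
14. Lieder, F: On the convergence rate of the Halpern-iteration. Optim. Lett. **15**, 405-418 (2021)
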